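# Auto-cross-covariance Estimation without Autocorrelation in Large-dimensional Matrix Factor Models

Claude

*Autonomous unpublished manuscript*

The loadings of a matrix factor model are often estimated from lagged cross-products, on the premise that the factors are serially correlated and the errors are not. In this article, we ask what this method estimates when the factors have no serial correlation, for instance after the observations are shuffled. We show that it still estimates the loading space, because the errors supply a hidden ridge term. For $T$ observations of size $p_1\times p_2$ with serially uncorrelated errors, the squared error is $O_p\{(p_2m)^{-1}+(p_1m)^{-2}\}$ along every nondegenerate factor path, where $m$ ranges from order $1$ for independent factors to order $T$ for persistent ones. Serially correlated errors are tolerated if $T=o(p_1^2p_2)$, and this threshold is sharp. We also obtain the limiting law of the error for independent data and a sharp worst-case angle, which equals $\frac12\arcsin(p_2^{-1/2})$ for one factor, one lag and white noise. Finally, under white noise and with one lag, projecting the data before applying the method does not reduce its first-order loss, and can destroy its consistency.

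**Keyword:** Matrix factor model; Auto-cross-covariance matrix; Projected estimation.

## 1 Introduction

Large-dimensional factor models are mainly estimated in two ways. Principal component methods use contemporaneous covariances, see Bai (2003). The methods of Lam et al. (2011) and Lam and Yao (2012) use lagged covariances, from which white noise drops out. For matrix observations, Wang et al. (2019) took the second route and introduced the auto-cross-covariance estimator (ACCE). Chen and Fan (2023) and Yu et al. (2020) took the first, partly to cover factors with little serial correlation.

Yu et al. (2020) report two findings that the available theory does not explain. First, ACCE performs well on the MNIST handwritten digits, although these pictures have no known ordering. For independent observations, every population quantity that ACCE is built to estimate is zero. Second, projection greatly improves their initial estimator, yet it makes ACCE worse in their simulation with uncorrelated errors.

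The goal of this paper is to determine what ACCE estimates without any assumption on the autocorrelation of the factors. Both findings turn out to have one explanation. The product of today's common component with tomorrow's error has mean zero, and the usual analysis counts it as noise. However, its columns lie in the loading space, and its Gram matrix concentrates on a positive definite matrix. It therefore identifies the loadings. Projection removes almost all of this term.

To compare rates, let $a$ denote the size of the factor autocorrelation and suppose that the factors are strong. Wang et al. (2019) bound the squared error by $T^{-1}$ when $a\asymp1$. The bound of Chen et al. (2022), as recorded in Han et al. (2024, Section 3.2), has order $(Ta^2)^{-1}$. Han et al. (2024) reach $(Tp_2)^{-1}$ for persistent factors by iterative projection, assuming serially independent Gaussian errors. These results give no consistency when $a=O(T^{-1/2})$. We prove that ACCE itself has the rate
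$$\frac1{p_2(1+Ta^2)}+\frac1{p_1^2(1+Ta^2)^2}$$
down to $a=0$, with explicit extra terms for serially correlated errors. For $a\asymp1$, it matches the three-term rate of Yu et al. (2020) without any projection.

The closest earlier finding that we know is due to Li et al. (2017). Their phase transition for vector series implies that a factor with large variance and zero autocovariance produces an outlying singular value. It does not describe the singular vectors, and we show that for vector series and a fixed number of lags these are inconsistent. Our mechanism resembles the drift of two-stage least squares towards least squares under many instruments (Bekker, 1994). That left and right singular spaces can have different perturbation rates is the theme of Cai and Zhang (2018). Lyu and Yuan (2025) study principal components with temporal weights chosen by the user, whereas the weights here are generated by the noise.

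We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, $\preceq$ for the positive semidefinite order, and $d=p_1p_2$. Matrix remainders are measured in spectral norm. Constants in $\lesssim$ and $\asymp$ do not depend on $(T,p_1,p_2)$.

## 2 Matrix factor model and technical assumptions

### 2.1 Matrix factor model

We observe
$$X_t=RF_tC^\top+\sigma E_t,\qquad t=1,\dots,T,\tag{2.1}$$
where $F_t$ is $k_1\times k_2$. Let $x_{t,i}$ be the $i$-th column of $X_t$ and $\hat\Omega_{ij}(h)=(T-h)^{-1}\sum_{t\le T-h}x_{t,i}x_{t+h,j}^\top$. The ACCE $\hat U$ consists of the leading $k_1$ eigenvectors of
$$\hat M=\sum_{h=1}^{h_0}\sum_{i,j=1}^{p_2}\hat\Omega_{ij}(h)\hat\Omega_{ij}(h)^\top=\sum_{h=1}^{h_0}\frac1{(T-h)^2}\sum_{t,s\le T-h}\langle X_{t+h},X_{s+h}\rangle X_tX_s^\top.\tag{2.2}$$
It is called TOPUP in Chen et al. (2022), and $p_2=1$ gives the vector method of Lam et al. (2011). The column loadings are treated by transposition.

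### 2.2 Technical assumptions

All limits are taken as $p_1\to\infty$, with $k_1,k_2,h_0$ and a constant $K$ fixed. Everything else may vary with $p_1$, so the results are uniform over the models allowed below. We require $T\ge2h_0$, but neither $T$ nor $p_2$ needs to diverge unless stated.

**Assumption A** COMMON FACTORS: the $F_t$ are nonrandom, $T^{-1}\sum_{t\le T}\|F_t\|_F^2\le K$, and $\Sigma:=T^{-1}\sum_{t<T}F_tF_t^\top\succeq K^{-1}I$.

All lagged sample covariances of the factors may be exactly zero. Random factors that are independent of the errors are covered by conditioning.

**Assumption B** FACTOR LOADINGS: $R=\sqrt{p_1}U$ and $C=\sqrt{p_2}V$, where $U$ and $V$ have orthonormal columns, and $0<\sigma\le K$.

This is the strong factor setting of Yu et al. (2020). Let $\theta$ be the largest principal angle between $\hat U$ and $U$. Complete $U$ to an orthogonal matrix $(U,U_\perp)$. When $\theta<\pi/2$, put $\Delta=U_\perp^\top\hat U(U^\top\hat U)^{-1}$, whose singular values are the tangents of the principal angles.

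**Assumption C** IDIOSYNCRATIC ERRORS: the stack $e$ of the vectors $e_t=\mathrm{vec}(E_t)$ equals $Lz$, where $L$ is nonrandom and $z$ has finitely many independent entries with mean zero, variance one and $\mathbb Ez_i^8\le K$. The covariance $\Psi=LL^\top$ satisfies $\|\Psi\|\le K$, and the $T\times T$ matrix $\Gamma=(\mathbb E\langle E_t,E_s\rangle/d)$ satisfies $\Gamma\succeq K^{-1}I$.

The errors may be non-Gaussian and weakly correlated across rows, columns and time. We measure their serial correlation by
$$\varrho=\max_{1\le h\le h_0}\max_t\|\mathrm{Cov}(e_t,e_{t+h})\|,\qquad\eta=\frac{\sigma^2\varrho^2T}{p_1^2p_2}.$$

## 3 Methodology and main results

### 3.1 The hidden ridge

Formula (2.2) is a column covariance matrix with random weights. To describe their mean, put $\Phi_t=F_t/\sqrt T$, $\omega_h=T^2/(T-h)^2$ and $\tau=\sigma^2/T$. Omitting terms with an index above $T$, define the $T\times T$ matrices
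$$(W_0)_{ts}=\sum_h\omega_h\langle\Phi_{t+h},\Phi_{s+h}\rangle,\qquad J_{ts}=\sum_h\omega_h\Gamma_{t+h,s+h},\qquad W=W_0+\tau J.$$
They are positive semidefinite with bounded norms. For any $T\times T$ matrix $G$, write $\mathcal S(G)=\sum_{t,s}G_{ts}\Phi_t\Phi_s^\top$, and set
$$A=\mathcal S(W_0),\qquad H=\mathcal S(W)=A+\tau\mathcal S(J),\qquad m=1+\lambda_{\min}(A)/\tau.$$
The matrix $A$ is (2.2) computed from the factors, and it is the usual measure of signal. The effective signal is $H$. Since $\mathcal S(J)\succeq K^{-2}I$, we have $\lambda_{\min}(H)\asymp\tau m$ even when $A=0$.

**Theorem 3.1** (Convergence rate at every level of persistence). *Under Assumptions A, B and C,*
$$\sin^2\theta=O_p(r^2),\qquad r^2=\frac{1+\eta}{p_2m}+\frac{(p_1^{-1}+\eta)^2}{m^2}.$$

Taking $m\ge1$ and $m\gtrsim T$ in turn gives the following.

**Corollary 3.1.** *Under Assumptions A, B and C, $\sin^2\theta=O_p(p_2^{-1}+p_1^{-2}+\eta^2)$. If also $\lambda_{\min}(A)\gtrsim1$, then*
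$$\sin^2\theta=O_p\Big(\frac1{Tp_2}+\frac1{T^2p_1^2}+\frac{\varrho^2}{p_1^2p_2^2}\Big).$$

The second bound is the rate in Corollary 3.1 of Yu et al. (2020) for the projected estimator. Its last term vanishes when the errors are serially independent, as that paper assumes.

The first bound shows that ACCE is consistent whenever $p_2\to\infty$ and $\eta\to0$. This includes independent factors with autocorrelated errors, the reverse of the setting for which the method was designed. The condition on $\eta$ cannot be relaxed.

**Proposition 3.1.** *Let $k_1=k_2=h_0=1$ and $T,p_2\to\infty$, and let Assumptions A and B hold with $\Sigma=1$ and $\sum_tF_tF_{t+1}=0$. Let $E_t=G_t+\varrho ww^\top G_{t-1}$, where $0\le\varrho\le1/2$, the $G_t$ are independent standard Gaussian matrices, and the unit vector $w$ has $w^\top U=2^{-1/2}$. Then Assumption C holds and $\theta=\frac12\arctan\eta+o_p(1)$.*

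### 3.2 The worst-case angle and the limiting distribution

Exact constants require the term $(p_2m)^{-1}$ to dominate.

**Assumption D** $p_2=o(p_1^2)$ and $p_2\eta^2\to0$.

**Theorem 3.2** (Worst-case angle). *Suppose that Assumptions A–D hold and $T\to\infty$. Put $\kappa=\|\Psi\|\,\|W_0\|/\lambda_{\min}\{\mathcal S(J)\}$.*

1. *If $\limsup\kappa/p_2<1$, then $\Pr(\theta<\pi/4)\to1$ and $p_2\sin^22\theta\le\kappa+o_p(1)$.*
2. *Let $k_1=k_2=h_0=1$ and $\Psi=I$. Suppose that $T^{-1}\sum_{t<T}F_t^2$ and $T^{-1}\sum_{t>1}F_t^2$ tend to one, so that $\kappa\to1$. If $x=|\sum_tF_tF_{t+1}|/(\sigma\sqrt T)\asymp1$, then for any $p_2\ge1$,*
$$\tan2\theta=\{1+o_p(1)\}\frac{2x\sqrt{p_2}}{p_2(1+x^2)-1}.$$

For $p_2\ge2$, the choice $x^2=1-1/p_2$ attains the bound in part 1. In the setting of part 2, the worst asymptotic angle is therefore $\frac12\arcsin(p_2^{-1/2})$, whatever the noise level. For 28 columns it is about $5.4^\circ$. For one column the angle approaches $45^\circ$ as $x\downarrow0$.

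Lags can replace columns. Suppose that the factors are a fixed centered, stationary and ergodic process with bounded spectral density. Then $\|W_0\|$ converges to the norm of a block Toeplitz covariance matrix, which is bounded uniformly in $h_0$, while $\lambda_{\min}\{\mathcal S(J)\}$ grows linearly in $h_0$. Hence $\limsup\kappa=O(1/h_0)$. By a diagonal argument, when $\eta\to0$ even the vector estimator is consistent without autocorrelation, provided that $h_0\to\infty$ slowly enough.

**Theorem 3.3** (First-order error and independent observations). *Suppose that Assumptions B–D hold with $\Psi=I$.*

1. *If Assumption A holds and $p_2m\to\infty$, then*
$$p_2\Delta^\top\Delta=\tau H^{-1}\mathcal S(W^2)H^{-1}+o_p(1/m).$$
2. *Let $\sigma$ be fixed and $T\to\infty$. Let the $F_t$ be i.i.d. from a fixed centered law with finite variance and $\Sigma_1=\mathbb EF_tF_t^\top\succ0$, independently of the errors. If $p_2$ is bounded, then $1/\sin\theta=O_p(1)$. If $p_2\to\infty$, then*
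$$p_2\|\Delta\|_F^2\overset d\to\sigma^2\sum_{h,j}\lambda_j^2\|\mathcal H^{-1}G_{hj}\|_F^2,\qquad\mathcal H=h_0\sigma^2\Sigma_1+\sum_{h,j}\lambda_jG_{hj}G_{hj}^\top.$$
*Here $h\le h_0$, the $\lambda_j$ are the nonzero eigenvalues of $\Sigma_f=\mathrm{Cov}\{\mathrm{vec}(F_t)\}$, and the $G_{hj}$ are independent $k_1\times k_2$ matrices with $\mathrm{vec}(G_{hj})\sim\mathcal N(0,\Sigma_f)$.*

On independent data, consistency thus comes from the number of columns and not from the sample size. For one factor of unit variance, the limit is $\sigma^2\xi/(\xi+h_0\sigma^2)^2$ with $\xi\sim\chi^2_{h_0}$. This decreases in $\sigma$ once $\sigma^2>\xi/h_0$, so more noise can give a smaller error.

### 3.3 The effect of projection

Let $\hat V$ be a $p_2\times k_2$ matrix with orthonormal columns, and let $\tilde U$ be the ACCE computed from $X_t\hat V$. This is one update of the iTOPUP algorithm of Han et al. (2024). For $h_0=1$, define
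$$P=\omega_1^{-1}\Sigma^{-1/2}A\Sigma^{-1/2},\qquad Q=\omega_1^{-2}\Sigma^{-1/2}\mathcal S(W_0^2)\Sigma^{-1/2}-P^2,$$
$$\mathcal R(u)=k_1+\mathrm{tr}\{(P+uI)^{-2}Q\}.$$
We use the loss $\mathcal L(\hat U)=\sigma^{-2}Tp_2\|\Delta\Sigma^{1/2}\|_F^2$, which weights each direction by its factor variance, and define $\mathcal L(\tilde U)$ in the same way.

**Theorem 3.4** (Projection removes the ridge). *Suppose that Assumptions A–D hold with $h_0=1$, $\Psi=I$, $p_2\to\infty$ and $\lambda_{\min}(A)\gtrsim\tau$. Let $\hat V$, which may depend on the data, satisfy $\|\hat V\hat V^\top-VV^\top\|^2=O_p(p_1^{-1}+p_2^{-2})$. Then*
$$\mathcal L(\hat U)=\mathcal R(\tau)+o_p\{1/\lambda_{\min}(A)\},\qquad\mathcal L(\tilde U)=\mathcal R(0)+o_p\{1/\lambda_{\min}(A)\}.$$
*Moreover $Q\succeq0$, so $\mathcal R(\tau)\le\mathcal R(0)$, with strict inequality unless $Q=0$.*

The true $V$ meets the condition on $\hat V$. By Corollary 3.1, so does the ACCE of the transposed data, if Assumption A also holds for $F_t^\top$.

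For persistent factors and $T\to\infty$, the two losses agree to first order. For a fixed path with $Q\ne0$ and fixed $\sigma$, projection is strictly worse. For one i.i.d. factor of unit variance, fixed $\sigma$ and $T\to\infty$, the ratio $\mathcal L(\tilde U)/\mathcal L(\hat U)$ converges in law to $(1+\sigma^2/\chi_1^2)^2$. To see this, apply the theorem on the event $A\ge c\tau$ and let $c\downarrow0$.

When $A\ll\tau$, projection can destroy consistency. In the one-factor white noise model of Theorem 3.2(2), the series $X_tV/\sqrt{p_2}$ follows (2.1) with one column and noise level $\sigma/\sqrt{p_2}$. If $|\sum_tF_tF_{t+1}|=2\sigma\sqrt{T/p_2}$ and $p_2\to\infty$, the angle after this exact projection tends to $22.5^\circ$. The angle without projection tends to zero.

## 4 Numerical illustration

We ran no new experiments, but the formulas can be checked against Table 3 of Yu et al. (2020). Its last row has $T=100$, $p_1=p_2=50$, $(k_1,k_2)=(3,2)$, white noise, and unit-variance AR(1) factors with coefficient $0.6$. Normalizing the uniform loadings gives $\sigma^2\approx9$, so $\tau\approx0.09$. Population moments give $P\approx0.36I$ and $Q\approx0.2304I$.

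We take $h_0=1$ and read their "PE-ACCE" as ACCE applied to the projected data, as their discussion suggests. Their distance for the column loading space is then approximately $[\{1+0.2304/(0.36+u)^2\}\sigma^2/(3Tp_1)]^{1/2}$, with $u=\tau$ before projection and $u=0$ after it.

| | ACCE | After projection | Ratio |
|---|---|---|---|
| Theorem 3.4 | 0.036 | 0.041 | 1.14 |
| Reported | 0.038 | 0.043 | 1.13 |

Yu et al. (2020) tentatively attribute the deterioration to serial dependence in the projected errors. Theorem 3.4 shows that it occurs even with the true $V$, which creates no such dependence. For MNIST, Theorem 3.3 explains how ACCE can succeed on unordered pictures, although we do not claim that these data satisfy our assumptions.

## 5 Conclusions and discussions

For large matrices, ACCE does not need serially correlated factors. It combines lagged information with a contemporaneous covariance of weight $\sigma^2/T$, and projection discards the latter. Our results assume strong factors and a bounded error covariance. They do not cover weak factors, where iterative projection may help, or pervasively correlated errors. Theorem 3.4 concerns projection followed by ACCE, and does not bear on the benefit of projection for covariance-based estimators.

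## 6 Supplementary material

### 6.1 Two auxiliary lemmas

The first lemma uses the Appell expansion (Avram and Taqqu, 1987). Bounds through expected derivatives also appear in Adamczak and Wolff (2015). For a vector-valued polynomial $f(e)$ of degree at most two, regard $\nabla^qf$ as a linear map on $(\mathbb R^{Td})^{\otimes q}$, and put
$$|f|^2=\sum_{q=0}^2\mathbb E\|\nabla^qf\|_F^2,\qquad\ell(f)^2=\max_{q=1,2}\ \sup_{\|y\|=1}\mathbb E\|\nabla^qf\,y\|^2.$$
Let $\mathcal E=(E_1,\dots,E_T)$, a $p_1\times Tp_2$ matrix.

**Lemma 6.1.** *Under Assumption C:*

1. *A scalar polynomial $\phi(e)$ of degree at most four has $\mathrm{Var}(\phi)\lesssim\sum_{q=1}^4\|\mathbb E\nabla^q\phi\|_F^2$.*
2. *For $f,g$ of degree at most two, $\mathrm{Var}^{1/2}\langle f,g\rangle\lesssim\ell(f)|g|+\ell(g)|f|$.*
3. *If $D$ is nonrandom and $\|D\|_F\lesssim1$, then $p_1^{-1}(U_\perp^\top\mathcal ED)^\top(U_\perp^\top\mathcal ED)$ is within $o_p(1)$ of a nonrandom matrix that is $\preceq\|\Psi\|D^\top D$, and that equals $D^\top D$ when $\Psi=I$.*

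*Proof.* Since $\|L\|^2\le K$, the chain rule reduces part 1 to $e=z$. Define polynomials by $\pi_{i,0}=1$, $\pi_{i,j}'=j\pi_{i,j-1}$ and $\mathbb E\pi_{i,j}(z_i)=0$ for $1\le j\le4$. Put $\pi_\alpha=\prod_i\pi_{i,\alpha_i}(z_i)$. Since $\mathbb E\partial^\beta\pi_\alpha=\alpha!\,1\{\alpha=\beta\}$,
$$\phi=\sum_{|\alpha|\le4}(\mathbb E\partial^\alpha\phi)\,\pi_\alpha/\alpha!.$$
The $\pi_\alpha$ have bounded second moments and are orthogonal when their supports differ. Each support carries boundedly many $\alpha$. This proves part 1.

By Leibniz's rule, $\mathbb E\nabla^q\langle f,g\rangle$ is a sum of boundedly many rearrangements of the matrices $\mathbb E\{(\nabla^if)^\top\nabla^jg\}$, $i+j=q$. For $i\ge1$ and any random vector $Y$, Cauchy–Schwarz gives $\|\mathbb E(\nabla^if)^\top Y\|^2\le\ell(f)^2\,\mathbb E\|Y\|^2$. Summing over the columns of $\nabla^jg$ bounds the Frobenius norm by $\ell(f)|g|$. For $i=0$, exchange $f$ and $g$. This proves part 2.

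A column $\mathcal ED_j$ has $\ell(\mathcal ED_j)\le\|D_j\|$ and $|\mathcal ED_j|\lesssim\sqrt{p_1}\|D_j\|$. Hence $(\mathcal ED)^\top\mathcal ED$ is within $O_p(\sqrt{p_1})$ of its mean. Finally, $\mathbb E\|\mathcal Ey\|^2\le p_1\|\Psi\|\|y\|^2$ for every $y$, with equality if $\Psi=I$, and $\mathbb E\|U^\top\mathcal ED\|_F^2\lesssim1$. This proves part 3. ∎

The second lemma is a directional form of the $\tan2\theta$ theorem of Davis and Kahan (1970). Subscripts denote blocks in the basis $(U,U_\perp)$.

**Lemma 6.2.** *Let $M$ be symmetric, with leading $k_1$ eigenvectors $\hat U$.*

1. *If $\lambda_{\min}(M_{11})>\lambda_{\max}(M_{22})$, then $\theta<\pi/4$ and, for some unit vector $v$,*
$$\tan2\theta\le\frac{2\|M_{21}v\|}{v^\top M_{11}v-\lambda_{\max}(M_{22})}.$$
2. *Suppose that, for some $H\succ0$, we have $H^{-1/2}M_{11}H^{-1/2}=I+o_p(1)$, $\|M_{22}\|\|H^{-1}\|=o_p(1)$ and $\|M_{21}H^{-1/2}\|\|H^{-1/2}\|=O_p(b)$, where $b\to0$. Then $\Delta=M_{21}H^{-1}+o_p(b)$.*

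*Proof.* For part 1, shift $M$ so that $M_{11}\succ0\succ M_{22}$. The diagonal matrix $\Lambda$ of its $k_1$ leading eigenvalues is then positive definite. With $S=UU^\top-U_\perp U_\perp^\top$ we have $SM+MS\succ0$, so $G=\hat U^\top S\hat U$ satisfies $G\Lambda+\Lambda G\succ0$. Testing this on the eigenvectors of $G$ gives $G\succ0$, which means $\theta<\pi/4$.

The column space of $U+U_\perp\Delta$ is invariant, so, with or without the shift,
$$\Delta M_{11}+\Delta M_{12}\Delta=M_{21}+M_{22}\Delta.\tag{6.1}$$
Let $w,v$ be leading left and right singular vectors of $\Delta$. Then (6.1) gives
$$\tan\theta\,(v^\top M_{11}v-w^\top M_{22}w)=(1-\tan^2\theta)\,w^\top M_{21}v,$$
which proves part 1.

In part 2, the condition of part 1 holds with probability tending to one. Put $Y=\Delta H^{1/2}$ and multiply (6.1) by $H^{-1/2}$ on the right:
$$Y(H^{-1/2}M_{11}H^{-1/2})+Y(H^{-1/2}M_{12})\Delta H^{-1/2}=M_{21}H^{-1/2}+M_{22}YH^{-1}.$$
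As $\|\Delta\|<1$, we get $\|Y-M_{21}H^{-1/2}\|=o_p(1)\|Y\|$, and the claim follows. ∎

### 6.2 The blocks of the auto-cross-covariance matrix

Put $\epsilon=\sigma/\sqrt{Td}$ and $\nu=\sigma^2/d$. Then
$$\tau=d\epsilon^2,\qquad\nu=T\epsilon^2,\qquad\tau/p_2=p_1\epsilon^2,\qquad\tau\eta=\nu^2\varrho^2p_2.$$
For vectors $y_t\in\mathbb R^d$ and matrices $G_t$ with $p_2$ columns, let $[y,G]$ place the blocks $\omega_h^{1/2}\sum_{t\le T-h}y_{t+h}^\top\otimes G_t$, $h\le h_0$, side by side. Then
$$[y,G][y',G']^\top=\sum_h\omega_h\sum_{t,s}\langle y_{t+h},y'_{s+h}\rangle G_tG_s'^\top,\qquad\|[y,G]\|_F^2\lesssim\sum_t\|y_t\|^2\sum_t\|G_t\|_F^2.\tag{6.2}$$
With $a_t=\mathrm{vec}(U\Phi_tV^\top)$, define
$$B_0=[a,\Phi V^\top],\qquad B_1=\epsilon[e,\Phi V^\top],$$
$$N_0=\epsilon[a,E],\qquad\mu=\epsilon^2\,\mathbb E[e,E],\qquad N_1=\epsilon^2[e,E]-\mu.$$
Put $B=B_0+B_1$, $\bar N=N_0+N_1$ and $N=\bar N+\mu$. By (2.2) and (6.2),
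$$M:=\hat M/d^2=(UB+N)(UB+N)^\top,\qquad B_0B_0^\top=A,\qquad\mathbb EBB^\top=H.$$
We also use the commuting projections
$$\Pi_1=I_{h_0}\otimes(VV^\top\otimes UU^\top)\otimes I_{p_2},\qquad\Pi_2=I_{h_0}\otimes I_d\otimes VV^\top,\qquad\Pi=\Pi_1\Pi_2.$$
Their ranks are $O(p_2)$, $O(d)$ and $O(1)$. We have $N_0=N_0\Pi_1$, $B_1=B_1\Pi_2$ and $B_0=B_0\Pi$.

Finally, let $D$ stack the blocks $\sum_sW_{ts}V\Phi_s^\top H^{-1/2}$, $t\le T$, so that
$$D^\top D=H^{-1/2}\mathcal S(W^2)H^{-1/2}\preceq\|W\|I.\tag{6.3}$$

**Lemma 6.3.** *Under Assumptions A, B and C:*

1. *$H^{-1/2}BB^\top H^{-1/2}=I+O_p(d^{-1/2})$.*
2. *$\|\mu\|^2\lesssim\tau\eta$ and $\|\mu\Pi_2\|^2\lesssim\tau\eta/p_2$. Also $\|\bar N\|^2=\tau O_p(p_1^{-1}+p_2^{-1/2})$ and $\|N_1\|^2=\tau O_p(p_1^{-1}+\sqrt{\tau+\nu})$.*
3. *If $\eta/m\to0$, then $H^{-1/2}M_{11}H^{-1/2}=I+o_p(1)$.*
4. *$M_{21}H^{-1/2}=\epsilon U_\perp^\top\mathcal ED+\sqrt\tau\,O_p\{d^{-1/2}+\sqrt{\eta/p_2}+(p_1^{-1}+\eta)/\sqrt m\}$. Under Assumption D, the remainder is $o_p(\sqrt{\tau/p_2})$.*

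*Proof.* Fix unit vectors $w\in\mathbb R^{p_1}$ and $v\in\mathbb R^{k_1}$. By (6.2), $g=v^\top B_1$ and $w^\top N_0$ are linear maps of $e$ with norm $O(\epsilon)$. The ranks of $\Pi_2$ and $\Pi_1$ then give
$$\ell(g)+\ell(w^\top N_0)\lesssim\epsilon,\qquad|g|\lesssim\sqrt\tau,\qquad|w^\top N_0|\lesssim\epsilon\sqrt{p_2}.\tag{6.4}$$

Let $f=w^\top N_1$. Its Hessian sends a matrix $\mathsf Y$ with $d\times d$ blocks to the arrays $\epsilon^2\omega_h^{1/2}\sum_t(\mathsf Y+\mathsf Y^\top)_{t+h,t}(I_{p_2}\otimes w)$. By Cauchy–Schwarz over $t$, $\|\nabla^2f\|\lesssim\epsilon^2\sqrt T=\epsilon\sqrt\nu$. Since $f$ and $\nabla f$ are centered, Lemma 6.1(1) gives
$$\mathbb E\langle f,b\rangle^2\lesssim\epsilon^2\nu\|b\|^2\quad\text{for nonrandom }b.\tag{6.5}$$
For a direction $y=(\mathrm{vec}\,Y_t)_t$,
$$\nabla f\,y=\epsilon^2[e,w^\top Y]+\epsilon^2[y,w^\top E].\tag{6.6}$$
Each coordinate of these brackets is a linear form in $e$, with variance at most $K$ times its squared coefficient norm. The two brackets therefore have second moments $O(d\|y\|^2)$ and $O(p_2\|y\|^2)$. Likewise $\mathbb E\|[y,w^\top E]\Pi_2\|^2\lesssim\|y\|^2$. Since $f$ has $h_0dp_2$ coordinates and $\mathbb E\|\nabla f\|_F^2\le K\|\nabla^2f\|_F^2$, we obtain
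$$\ell(f)\lesssim\epsilon\sqrt{\tau+\nu}\lesssim\epsilon,\qquad|f|^2\lesssim\epsilon^2\nu dp_2\lesssim\epsilon^2p_2.\tag{6.7}$$

*Part 1.* We have $\|H^{-1/2}\|\lesssim\tau^{-1/2}$. By (6.4), each row of $H^{-1/2}B$ has $|\cdot|\lesssim1$ and $\ell\lesssim d^{-1/2}$. Apply Lemma 6.1(2).

*Part 2.* Each block of $w^\top\mu$ is a rearrangement of $\epsilon^2\omega_h^{1/2}\sum_t\mathrm{Cov}(e_{t+h},E_t^\top w)$. This $d\times p_2$ matrix has spectral norm $O(\nu\varrho)$, and its rank is at most $k_2$ after multiplication by $VV^\top$. This gives both bounds on $\mu$.

By (6.4) and (6.7), $\|\mathbb E\bar N\bar N^\top\|\lesssim\epsilon^2p_2=\tau/p_1$. By Lemma 6.1(2), each entry of $\bar N\bar N^\top$, in any fixed orthonormal basis, has standard deviation $O(\epsilon^2\sqrt{p_2})$. For $N_1N_1^\top$ the mean obeys the same bound, and the standard deviations gain a factor $\sqrt{\tau+\nu}$. Summing variances over the entries proves part 2. It also gives
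$$\|\bar N\bar N^\top U\|=\tau O_p(p_1^{-1}+d^{-1/2}),\qquad\|U^\top\bar N\|^2=O_p(\tau/p_1),\tag{6.8}$$
where the second bound follows from the bound on the mean.

*Part 3.* We have $M_{11}=(B+U^\top N)(B+U^\top N)^\top$ and $\|H^{-1/2}U^\top N\|^2=O_p\{(p_1^{-1}+\eta)/m\}$. Now use part 1.

*Part 4.* Write $M_{21}=U_\perp^\top(\bar NB^\top+\mu B^\top+NN^\top U)$. Since $B=B\Pi_2$, we have $\mu B^\top H^{-1/2}=O_p(\sqrt{\tau\eta/p_2})$. Next,
$$NN^\top U=\bar N\bar N^\top U+\mu N^\top U+\bar N\mu^\top U.$$
The entries of the last term are centered with standard deviation $O(\epsilon\|\mu\|)$. Together with (6.8), this gives
$$\|NN^\top U\|=\tau O_p\big(p_1^{-1}+d^{-1/2}+\eta+\sqrt{\eta/p_2}\big).$$
After multiplication by $\|H^{-1/2}\|\lesssim(\tau m)^{-1/2}$, this fits the stated remainder.

It remains to prove that $\bar NB^\top H^{-1/2}=\epsilon\mathcal ED+O_p(\epsilon)$, because $\epsilon=\sqrt{\tau/d}$. There are four products.

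(i) By (6.2), $N_0B_0^\top=\epsilon\sum_{t,s}(W_0)_{ts}E_tV\Phi_s^\top$ exactly.

(ii) We have $N_0B_1^\top=(N_0\Pi)(B_1\Pi)^\top=O_p(\epsilon^2\sqrt{p_1})=O_p(\epsilon\sqrt\tau)$.

(iii) Since $\|B_0^\top H^{-1/2}\|\le1$, (6.5) gives $N_1B_0^\top H^{-1/2}=O_p(\epsilon\sqrt{\nu p_1})=O_p(\epsilon)$.

(iv) For $N_1B_1^\top$, consider
$$\phi=\langle f,g\rangle-\epsilon\tau\sum_{t,s}J_{ts}\,w^\top E_tV\Phi_s^\top v.$$
In $\mathbb E\nabla\phi\,y$, the first bracket of (6.6) cancels the derivative of the subtracted term, by (6.2) and the definition of $J$. As $\mathbb Ef=0$, what remains is $\epsilon^2\,\mathbb E\langle[y,w^\top E]\Pi_2,g\rangle=O(\epsilon^2\sqrt\tau\|y\|)$. Moreover $\mathbb E\nabla^2\phi=0$ and $\|\nabla^3\phi\|_F\lesssim\|\nabla^2f\|\,|g|$. Lemma 6.1(1) thus gives $\mathrm{Var}(\phi)\lesssim\epsilon^2\nu\tau$.

For the mean, let $l_i=(\mathrm{vec}\,L_{it})_t$ be the columns of $L$. By independence,
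$$\mathbb E\phi=\epsilon^2\sum_i(\mathbb Ez_i^3)\,\langle[l_i,w^\top L_i],\nabla g\,l_i\rangle.$$
Here $\|l_i\|^2\le K$, $\sum_{i,t}\|w^\top L_{it}\|^2=\sum_t\mathbb E\|w^\top E_t\|^2\le KTp_2$, and $\sum_i\|\nabla g\,l_i\|^2=\mathbb E\|g\|^2\lesssim\tau$. By (6.2) and Cauchy–Schwarz, $(\mathbb E\phi)^2\lesssim\epsilon^4Tp_2\tau\lesssim\epsilon^2\tau/p_1$.

Hence $\mathbb E\phi^2\lesssim\epsilon^2\tau/p_1$. Summing over the $p_1k_1$ entries gives
$$N_1B_1^\top=\epsilon\tau\sum_{t,s}J_{ts}E_tV\Phi_s^\top+O_p(\epsilon\sqrt\tau).$$
The main terms in (i) and (iv) add up to $\epsilon\mathcal EDH^{1/2}$, which completes the proof. ∎

### 6.3 Proofs of the main results

**Proof of Theorem 3.1.** Since $\sin\theta\le1$, it suffices to treat subsequences on which $r\to0$. Then $\eta/m\to0$. By (6.3), $\|\epsilon\mathcal ED\|=O_p(\sqrt{\tau/p_2})$. Lemma 6.3, together with $\|M_{22}\|\le\|N\|^2$, gives
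$$H^{-1/2}M_{11}H^{-1/2}=I+o_p(1),\qquad\|M_{22}\|\|H^{-1}\|+\|M_{21}H^{-1/2}\|\|H^{-1/2}\|=O_p(r).$$
Lemma 6.2(2) yields
$$\Delta=M_{21}H^{-1}+o_p(r)=O_p(r).\tag{6.9}$$
Since $\sin\theta\le\|\Delta\|$, the theorem follows. ∎

**Proof of Proposition 3.1.** Here $I/4\preceq\Psi\preceq9I/4$, $\|\Gamma-I\|\lesssim p_1^{-1}$ and $\mathrm{Cov}(e_{t+1},e_t)=\varrho I_{p_2}\otimes ww^\top$. Thus $H=\tau\{1+o(1)\}$ and $\mu\mu^\top=\tau\eta ww^\top$. Lemma 6.3 gives $BB^\top=\tau\{1+o_p(1)\}$, $\|\bar N\|^2=o_p(\tau)$ and $\|\mu B^\top\|=O_p(\tau\sqrt{\eta/p_2})$. Hence
$$M/\tau=UU^\top+\eta ww^\top+o_p(1+\eta).$$
The nonrandom part has leading eigengap $\sqrt{1+\eta^2}$, and its leading eigenvector makes the angle $\frac12\arctan\eta$ with $U$. The remainder is negligible relative to this gap. ∎

**Proof of Theorem 3.2.** By passing to subsequences, assume that $p_2$ is fixed or diverges. Note that $\tau,\nu,\eta\to0$. Put $\delta=\tau\lambda_{\min}\{\mathcal S(J)\}$ and $\beta=\delta\kappa/p_2=p_1\epsilon^2\|\Psi\|\|W_0\|$. Lemma 6.3(2) gives
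$$M_{22}=\epsilon^2U_\perp^\top\mathcal E(W_0\otimes I_{p_2})\mathcal E^\top U_\perp+o_p(\tau).\tag{6.10}$$
If $p_2$ is fixed, Lemma 6.1(3) applied to $W_0^{1/2}\otimes I_{p_2}$ gives $\|M_{22}\|\le\beta+o_p(\tau)$. If $p_2\to\infty$, the same bound holds because $\|N\|^2=o_p(\tau)$.

For part 1, we have $\delta-\beta\asymp\tau$. For a unit vector $v$, write $\alpha=v^\top Av$. The triangle inequality gives $\{v^\top\mathcal S(W^2)v\}^{1/2}\le(\|W_0\|\alpha)^{1/2}+O(\tau)$. Therefore (6.3) and Lemmas 6.1(3) and 6.3 imply, uniformly in $v$,
$$\|M_{21}v\|\le\sqrt{\beta\alpha}+o_p(1)\sqrt{\tau(\alpha+\tau)/p_2},$$
$$v^\top M_{11}v-\|M_{22}\|\ge\{1-o_p(1)\}(\alpha+\delta-\beta).$$
Apply Lemma 6.2(1) and the inequality $\alpha+\delta-\beta\ge2\sqrt{\alpha(\delta-\beta)}$. With probability tending to one, $\theta<\pi/4$ and
$$\tan2\theta\le\sqrt{\kappa/(p_2-\kappa)}+o_p(p_2^{-1/2}).$$
Hence $\sin2\theta\le\sqrt{\kappa/p_2}+o_p(p_2^{-1/2})$. As $\kappa$ is bounded, part 1 follows.

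For part 2, put $c=\sum_t\Phi_t\Phi_{t+1}$, so that $c^2=\tau x^2$, and let $\Xi=\epsilon U_\perp^\top\sum_{t<T}\Phi_{t+1}E_t$. Lemma 6.3 and (6.10) give
$$M_{11}=\tau\{1+x^2+o_p(1)\},\qquad M_{21}=c\,\Xi V+o_p(\tau/\sqrt{p_2}),\qquad M_{22}=\Xi\Xi^\top+o_p(\tau).$$
By Lemma 6.1(3), $\|\Xi V\|^2=(\tau/p_2)\{1+o_p(1)\}$. If $p_2\to\infty$, the claim follows from (6.9).

If $p_2$ is fixed, the same lemma gives $\Xi^\top\Xi=(\tau/p_2)\{I+o_p(1)\}$. After a rotation that fixes $U$, the matrix $M/\tau$ is within $o_p(1)$ of
$$\begin{pmatrix}1+x^2&x/\sqrt{p_2}\\x/\sqrt{p_2}&1/p_2\end{pmatrix}\oplus p_2^{-1}I_{p_2-1}\oplus0.$$
The leading eigengap of this matrix is bounded below, and its leading eigenvector has the stated angle. ∎

**Proof of Theorem 3.3.** Under Assumption D, $r^2\asymp(p_2m)^{-1}$. By (6.9) and Lemma 6.3(4),
$$\Delta=\epsilon U_\perp^\top\mathcal EDH^{-1/2}+o_p\{(p_2m)^{-1/2}\}.$$
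Lemma 6.1(3) and (6.3) now give part 1.

In part 2, Assumption A holds almost surely for large $T$ and a suitable $K$, so we may condition on the factors. Let $\zeta_{tj}$ be the standardized principal component scores of $\mathrm{vec}(F_t)$. Then
$$W_0=\sum_{h,j}\omega_h\lambda_jg_{hj}g_{hj}^\top,\qquad g_{hj}=T^{-1/2}\big(\zeta_{t+h,j}1\{t+h\le T\}\big)_{t\le T}.$$
By the ergodic theorem, the $g_{hj}$ are asymptotically orthonormal and $\mathcal S(J)\to h_0\Sigma_1$.

The arrays $(\zeta_{tj}F_{t-h})_{h,j}$ form a stationary, ergodic, square-integrable martingale difference sequence, with uncorrelated blocks of covariance $\Sigma_f$. Normalized sums of such a sequence are asymptotically normal with the same covariance (Billingsley, 1961). So the matrices $\sqrt T\sum_t(g_{hj})_t\Phi_t$ converge jointly to the $G_{hj}$. Since $\|\tau J\|=O(T^{-1})$,
$$\big(TH,\ T\mathcal S(W^2)\big)\overset d\to\Big(\mathcal H,\ \sum_{h,j}\lambda_j^2G_{hj}G_{hj}^\top\Big).\tag{6.11}$$
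For $p_2\to\infty$, substitute this into part 1.

For bounded $p_2$, Lemmas 6.1(3) and 6.3 give $\|M\|=O_p(\tau)$ and $M_{21}^\top M_{21}=(\tau/p_2)\mathcal S(W^2)+o_p(\tau^2)$. By (6.11), $\tau/\|M_{21}\|=O_p(1)$. Since the span of $\hat U$ is invariant under $M$, we have $\|M_{21}\|\le2\|M\|\sin\theta$. Thus $1/\sin\theta=O_p(1)$. ∎

**Proof of Theorem 3.4.** Here $\mu=0$ and $\lambda_{\min}(A)\asymp\tau m$. Put $\mathcal P=VV^\top\otimes I_{p_1}\otimes VV^\top$, and define $\hat{\mathcal P}$ from $\hat V$ in the same way. Then $\tilde U$ consists of the leading eigenvectors of
$$\tilde M=(UB+N)\hat{\mathcal P}(UB+N)^\top.$$
The projection $\mathcal P$ has rank $O(p_1)$, and $N_0\mathcal P=N_0\Pi$. Thus (6.4) and (6.5) give
$$\|N\mathcal P\|^2+\|B_1\mathcal P\|^2=O_p(\epsilon^2p_1+\epsilon^2\nu p_1^2)=O_p(\tau/p_2).$$
Also $\|\hat{\mathcal P}-\mathcal P\|\le2\|\hat V\hat V^\top-VV^\top\|$. By Lemma 6.3(2) and Assumption D,
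$$\|N(\hat{\mathcal P}-\mathcal P)\|^2=\tau O_p\{(p_1^{-1}+p_2^{-1/2})(p_1^{-1}+p_2^{-2})\}=o_p(\tau/p_2).$$
Since $\|B_1\|^2=O_p(\tau)$, we also have $\|B_1\hat{\mathcal P}\|^2=o_p(\tau)$.

The matrix $Z=A^{-1/2}B_0$ has orthonormal rows and satisfies $Z\mathcal P=Z$. The preceding bounds give $A^{-1/2}(B+U^\top N)\hat{\mathcal P}=Z+o_p(1)$. Using (6.5) for $N_1Z^\top$, we obtain
$$A^{-1/2}\tilde M_{11}A^{-1/2}=I+o_p(1),\qquad\|\tilde M_{22}\|=O_p(\tau/p_2),$$
$$\tilde M_{21}A^{-1/2}=U_\perp^\top N_0Z^\top+o_p(\sqrt{\tau/p_2}).$$
Now $N_0Z^\top=\epsilon\mathcal ED_0$, where $D_0$ is defined like $D$ with $(W_0,A)$ in place of $(W,H)$. Apply Lemma 6.2(2) with $A$ in place of $H$, and then Lemma 6.1(3). The analogue $\tilde\Delta$ of $\Delta$ satisfies
$$p_2\tilde\Delta^\top\tilde\Delta=\tau A^{-1}\mathcal S(W_0^2)A^{-1}+o_p(1/m).\tag{6.12}$$

For $h_0=1$ and $\Psi=I$, we have $J=\omega_1\mathrm{diag}(1,\dots,1,0)$, and the last row and column of $W_0$ vanish. Hence, for $u\ge0$,
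$$\mathcal S(W_0+uJ)=\omega_1\Sigma^{1/2}(P+uI)\Sigma^{1/2},$$
$$\mathcal S\{(W_0+uJ)^2\}=\omega_1^2\Sigma^{1/2}\{(P+uI)^2+Q\}\Sigma^{1/2}.$$
Taking $u=\tau$ in Theorem 3.3(1) and $u=0$ in (6.12) gives the two loss formulas.

Finally, $Y=\Sigma^{-1/2}(\Phi_1,\dots,\Phi_{T-1},0)$ has orthonormal rows, and
$$\omega_1^2Q=Y(W_0\otimes I_{k_2})(I-Y^\top Y)(W_0\otimes I_{k_2})Y^\top\succeq0.$$
Since $P^{-2}-(P+\tau I)^{-2}\succ0$, the comparison of $\mathcal R(\tau)$ and $\mathcal R(0)$ follows. ∎
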